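# Spectrum-dependent bounds for robust Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate, in operator norm, the projector on the $r$ leading eigenvectors of a Gram matrix. The data have bounded kurtosis, and some of them may be replaced by an adversary. The known dimension-free bounds in this setting divide the error made on the whole matrix by the eigengap. We prove a bound in which each eigenvalue is weighted by its own distance to the gap. It has sub-Gaussian deviations, needs no relative rank condition, and is attained without knowledge of the spectrum. For every spectrum with $\lambda_{r+1}\ge\lambda_r/2$ we prove a lower bound that matches it up to a factor $\log\log n$, and up to an absolute constant once the rate is below $1/\sqrt{\log n}$. An analogous upper bound holds for smooth cut-offs of the spectrum, with no gap assumption.

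## 1. Introduction

Principal Component Analysis (PCA) summarizes a random vector $X\in\mathbb R^d$ by its projection on the leading eigenvectors of the Gram matrix $G=\mathbb E(XX^\top)$. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $G$, let $\Pi_r$ be the projector on its $r$ leading eigenvectors, and let $g=\lambda_r-\lambda_{r+1}$. We assume only that, for a known $\kappa\ge1$,
$$\mathbb E\langle\theta,X\rangle^4\le\kappa\,(\theta^\top G\theta)^2,\qquad\theta\in\mathbb R^d.\tag{1.1}$$
We observe an i.i.d. sample $X_1,\dots,X_n$ after an adversary has inspected it and replaced at most $n_0$ points. Given a failure probability $\epsilon\le1/10$, we put $t=\log(1/\epsilon)+n_0$.

The existing robust bounds are expressed through
$$\delta_n=\sqrt{\kappa\lambda_1\bigl(\mathbf{Tr}(G)+\lambda_1t\bigr)/n}.$$
For $n_0=0$, Giulini [8] estimates $\Pi_r$ with an error essentially of order $\sqrt r\,\delta_n/g$. To handle small gaps she replaces $\Pi_r$ with $f(G)$, where $f$ is a $1/L$-Lipschitz cut-off, and obtains the order $L^{-1}\min_r(r\delta_n^2+\sum_{i>r}\lambda_i^2)^{1/2}$. Estimators of $G$ with operator norm error $C\delta_n$ are given by Catoni and Giulini [6] and, under contamination, by Abdalla and Zhivotovskiy [1] and Oliveira and Rico [14]. With the Davis–Kahan inequality and an inequality of Aleksandrov and Peller [2], they yield the orders
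$$\delta_n/g\quad\text{for }\Pi_r,\qquad L^{-1}\delta_n\log(e+\lambda_1/\delta_n)\quad\text{for }f(G).\tag{1.2}$$
The affine invariant estimator of Ostrovskii and Rudi [15] reduces the dependence on $\lambda_1$. In all these bounds, an eigenvalue far from the gap is still charged the factor $1/g$.

Finer bounds are known for the empirical Gram matrix; see Jirak and Wahl [10] and Jirak, Minsker, Shen and Wahl [9]. They assume more than four moments and a relative rank condition. They do not give sub-Gaussian deviations for heavy tails, and they do not allow outliers. For Gaussian data, Wahl [18] proves lower bounds in Frobenius norm for each spectrum.

We show that, under (1.1) alone, $\delta_n/g$ can essentially be replaced by
$$\rho_r=\sqrt{\frac\kappa n\Bigl(\mathcal N_r+\frac{\lambda_r^2}{g^2}\,t\Bigr)},\qquad \mathcal N_r=\sum_{i\le r}\frac{\lambda_r\lambda_i}{(\lambda_i-\lambda_{r+1})^2}+\sum_{j>r}\frac{\lambda_r\lambda_j}{(\lambda_r-\lambda_j)^2},\tag{1.3}$$
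and that $\rho_r$ cannot be improved for any spectrum with a small gap. This rate can tend to zero when $g$ is much smaller than $\delta_n$, so it cannot be deduced from a bound on $\|\widehat G-G\|_\infty$. We estimate the resolvent of $G$ directly instead. The results are statistical, and we make no claim of computational efficiency.

Section 2 collects standard tools and Section 3 treats the resolvent. Section 4 states the upper and lower bounds for $\Pi_r$, and Section 5 the bound for smooth cut-offs. The longer proofs are in Section 6, and a deterministic perturbation lemma is in Appendix A.

## 2. Preliminaries

The letters $c,C$ denote positive absolute constants. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\infty$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|\cdot\|_{L_p}$ for moments. Scalars are identified with multiples of the identity. When an estimator is chosen in a set, a measurable selection is understood, and the value is arbitrary if the set is empty. Throughout, $\xi$ and $\xi'$ are independent standard complex Gaussian vectors.

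For $\rho>0$ and $x\ge1$ we put
$$\psi(\rho,x)=\rho\log\bigl(e+\rho^2\log(ex)\bigr).$$
This function increases in both arguments, and $\psi(K\rho,Kx)\le C_K\psi(\rho,x)$ for $K\ge1$.

**Proposition 2.1** (see [16]). *Let $p\ge2$. For any vector $x$, any matrix $M$ and any holomorphic polynomial $\varphi$ with $\varphi(0)=0$,*
$$\|\xi^*x\|_{L_p}\ge c\sqrt p\,|x|,\qquad\bigl\||M\xi|\bigr\|_{L_p}\le\|M\|_F+C\sqrt p\,\|M\|_\infty,\qquad\|\varphi(\xi)\|_{L_p}\le C\sqrt p\,\bigl\||\nabla\varphi(\xi)|\bigr\|_{L_p}.$$

The last bound is the Maurey–Pisier inequality, since $\mathbb E\varphi(\xi)=\varphi(0)$. The first, used twice, gives
$$\|\xi^*M\xi'\|_{L_p}\ge cp\,\|M\|_\infty.\tag{2.1}$$

**Proposition 2.2** ([3] for (a), [2] for (b) and (c)).

*(a) Let $P,P'$ be spectral projectors of normal matrices $M,M'$, corresponding to sets at distance at least $\delta$. Then $\|P'P\|_\infty\le C\delta^{-1}\|P'(M'-M)P\|_\infty$.*

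*(b) Let $M,M'$ be Hermitian, and let $f\in C^2$ have a compactly supported derivative. For any matrix $Q$,*
$$\|f(M')Q-Qf(M)\|_\infty\le C\Bigl(\int f'^2\int f''^2\Bigr)^{1/4}\|M'Q-QM\|_\infty.$$

*(c) Let $M,M'$ be Hermitian with spectra in $[-2,2]$ and $\|M'-M\|_\infty\le\delta$. For any $1$-Lipschitz $f$, $\|f(M')-f(M)\|_\infty\le C\delta\log(e+1/\delta)$.*

Part (b) combines $\|e^{isM'}Q-Qe^{isM}\|_\infty\le|s|\,\|M'Q-QM\|_\infty$ with [2, Lemma 3.2].

We also need two rough estimates, in the spirit of [15]. Let $d_\nu=\sum_j\lambda_j/(\lambda_j+\nu)$.

**Lemma 2.1.** *For an uncontaminated sample, there are estimators with the following properties, each holding with probability at least $1-e^{-cn/\kappa}$.*

*(a) Given $\nu>0$, a positive definite $A$ such that $\frac12(G+\nu)\preceq A^2\preceq2(G+\nu)$, provided $n\ge C\kappa d_\nu$.*

*(b) Given $r$ with $\lambda_r>0$, a number $\widehat\lambda\in[\lambda_r,5\lambda_r]$, provided $n\ge C\kappa d_{\lambda_r/4}$.*

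*Proof.* Let $Q_n(\theta)=n^{-1}\sum_i\min\{\langle\theta,X_i\rangle^2,2\kappa\}$. On the ellipsoid $\theta^\top(G+\nu)\theta\le1$, the bias of $Q_n$ is at most $1/8$ and each summand has variance at most $\kappa$. Symmetrization and contraction bound the expected supremum of $|Q_n-\mathbb EQ_n|$ by $C\sqrt{\kappa d_\nu/n}$. By Bousquet's inequality [5], with the stated probability,
$$|Q_n(\theta)-\theta^\top G\theta|\le1/4\quad\text{whenever }\theta^\top(G+\nu)\theta\le1.\tag{2.2}$$

For (a), choose any $G'\succeq0$ that satisfies (2.2) in place of $G$, and put $A^2=G'+\nu$. Scale $\theta$ so that the larger of $\theta^\top(G+\nu)\theta$ and $\theta^\top A^2\theta$ equals $1$. The smaller is then at least $1/2$.

For (b), let $s(\theta)=\inf\{s>0:Q_n(\theta/\sqrt s)\le1/2\}$ and $\widehat\lambda=\sup_{\dim E=r}\inf_{\theta\in E,|\theta|=1}s(\theta)$. For a unit vector $\theta$ and $a=\theta^\top G\theta$, (2.2) gives $s(\theta)\le4(a+\nu)$, and $s(\theta)\ge a$ if $a>3\nu$. Take $\nu=\lambda_r/4$ and apply the Courant–Fischer formula. ∎

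## 3. Estimate of the resolvent

In this section the sample $X_1,\dots,X_N$ is uncontaminated, and $N$ is an independent Poisson variable of mean $m$. Put $\sigma^2=\kappa/m$. Choose real symmetric matrices $E_a$ such that $\sum_a\mathbf{Tr}(ME_a)^2=m^{-1}\mathbb E(X^\top MX)^2$ for every real $M$, and let
$$Z=\sum_a\gamma_aE_a,$$
where the $\gamma_a$ are independent standard *complex* Gaussian variables. By (1.1) and the Cauchy–Schwarz inequality,
$$\|u^*Zv\|_{L_2}\le\sigma\,|G^{1/2}u|\,|G^{1/2}v|,\qquad u,v\in\mathbb C^d.\tag{3.1}$$

We first reduce the estimation of a function of $G$ to a moment bound for $Z$. Unbiased estimation of Taylor terms is a familiar device; see [7, 11] and the references there. The isometry in the proof is the Fock space isometry for Poisson processes [13]. The Gaussian test vectors play the role of the PAC-Bayesian perturbations of [6, 8].

**Proposition 3.1.** *Let $\Theta$ be an entire matrix-valued function on the complex symmetric matrices, and let $q\ge1$ be an integer. There is an estimator $\widehat\Theta$, built from $\Theta$, $q$ and $m$, such that with probability at least $1-e^{-2q}$,*
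$$\|\widehat\Theta-\Theta(G)\|_\infty\le\frac Cq\,\bigl\|\xi^*\bigl(\Theta(G+Z)-\Theta(G)\bigr)\xi'\bigr\|_{L_{4q}}.$$

*Proof.* For a scalar entire function $F$ define
$$\mathcal UF=\Bigl[\prod_{i\le N}\bigl(1+m^{-1}\partial_{X_iX_i^\top}\bigr)F\Bigr](0),$$
where $\partial$ denotes a directional derivative. The map $\mathcal U$ is linear and $\mathcal U1=1$. We claim that
$$\mathbb E|\mathcal UF|^2\le\mathbb E|F(G+Z)|^2.\tag{3.2}$$
For $F_M=\exp\mathbf{Tr}(M\,\cdot)$ we have $\mathcal UF_M=\prod_i(1+X_i^\top MX_i/m)$. Hence $\mathbb E[\mathcal UF_M\overline{\mathcal UF_{M'}}]$ and $\mathbb E[F_M(G+Z)\overline{F_{M'}(G+Z)}]$ are both equal to
$$\exp\Bigl(\mathbf{Tr}(MG)+\overline{\mathbf{Tr}(M'G)}+m^{-1}\mathbb E\bigl[X^\top MX\;\overline{X^\top M'X}\bigr]\Bigr).$$
We may differentiate at $M=M'=0$, because $\prod_i(1+|X_i|^2/m)^2$ is integrable. This gives equality in (3.2) for polynomials. For a general $F$, let $F_j$ be its Taylor polynomial of degree $j$ at $G$. The law of $Z$ is invariant under $Z\mapsto e^{i\alpha}Z$, so Bessel's inequality gives $\mathbb E|F_j(G+Z)|^2\le\mathbb E|F(G+Z)|^2$. Since $\mathcal UF_j\to\mathcal UF$ for every sample, Fatou's lemma proves (3.2).

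For $a\in\mathbb C$ put $\pi_F(a)=\max_{q\le k\le2q}|\mathcal U[(F-a)^k]|^{1/k}$. We claim that
$$|a-b|\le8\max\{\pi_F(a),\pi_F(b)\}.\tag{3.3}$$
Call this maximum $\pi$, and assume $\pi<|a-b|$. Expand $(b-a)^{2q}=((F-a)+(b-F))^{2q}$ into $4^q$ products. In each product one of the two factors occurs at least $q$ times. Write the other factor as $b-a$ minus that one, and expand again. We obtain at most $8^q$ terms of the form $\pm(F-a)^k(b-a)^{2q-k}$ or $\pm(F-b)^k(b-a)^{2q-k}$, with $q\le k\le2q$. Applying $\mathcal U$ gives $|a-b|^{2q}\le8^q\pi^q|a-b|^q$, which is (3.3).

Let $\mathcal D(M)$ be the $L_{2q}$ norm, with respect to $(\xi,\xi')$ only, of $\pi_{\xi^*\Theta\xi'}(\xi^*M\xi')$. By (2.1) and (3.3),
$$cq\,\|M-M'\|_\infty\le\mathcal D(M)+\mathcal D(M').$$
The continuous function $\mathcal D$ therefore has a minimizer $\widehat\Theta$, and $cq\|\widehat\Theta-\Theta(G)\|_\infty\le2\mathcal D(\Theta(G))$. By (3.2) and Jensen's inequality,
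$$\mathbb E\,\mathcal D(\Theta(G))^{2q}\le(q+1)\bigl\|\xi^*(\Theta(G+Z)-\Theta(G))\xi'\bigr\|_{L_{4q}}^{2q}.$$
Markov's inequality completes the proof. ∎

The resolvent is not entire, but a suitable entire approximation gives the following result. It is stated at the spectral level $1$; other levels follow by scaling.

**Proposition 3.2.** *There is an absolute constant $c_0>0$ with the following property. Let $0<y\le4$ and $R=(G-1-iy)^{-1}$. Suppose we are given a positive definite $A$ with $\frac12(G+1)\preceq A^2\preceq2(G+1)$, an orthogonal projector $W$ of $\mathbb C^d$ and an integer $q\ge1$ such that*
$$\sigma\|G^{1/2}(G+1)^{1/2}R\|_F\le c_0,\qquad y\|G^{1/2}RW\|_F\le\sqrt q\le c_0y/\sigma.$$
*There is an estimator $\widehat S$, built from $A,W,q,y,m,\kappa$, such that with probability at least $1-e^{-2q}$,*
$$\|\widehat S-yWRW\|_\infty\le C\sigma\sqrt q/y.$$

The proof is in Section 6.1.

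## 4. Robust PCA

We now state the main result. The rate $\rho_r$ is defined in (1.3).

**Proposition 4.1 (Upper bound).** *There is an estimator $\widehat\Pi_r$, an orthogonal projector of rank $r$ built from $r,\kappa,\epsilon,n_0$, with the following property. If (1.1) holds, $g>0$ and $n\ge C\kappa r$, then with probability at least $1-\epsilon$,*
$$\|\widehat\Pi_r-\Pi_r\|_\infty\le C\,\psi(\rho_r,\lambda_r/g).$$
*In particular, the error is at most $C\rho_r$ as soon as $\rho_r^2\log(e\lambda_r/g)\le1$.*

**Proposition 4.2 (Lower bound).** *Let $\kappa\ge5$ and $0\le n_0\le n$. Fix $\lambda_1\ge\dots\ge\lambda_d>0$ with $g>0$, and put*
$$\underline\rho_r^2=\frac\kappa n\Bigl(\sum_{i\le r}\frac{\lambda_{r+1}\lambda_i}{(\lambda_i-\lambda_{r+1})^2}+\sum_{j>r}\frac{\lambda_r\lambda_j}{(\lambda_r-\lambda_j)^2}+\frac{\lambda_r\lambda_{r+1}}{g^2}\,t\Bigr).$$
*For any estimator $\widehat\Pi$, there are an adversary and a law satisfying (1.1), with exactly these eigenvalues, such that $\|\widehat\Pi-\Pi_r\|_\infty\ge c\min\{1,\underline\rho_r\}$ with probability greater than $\epsilon$.*

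The proofs are in Sections 6.3 and 6.4.

We have $\underline\rho_r\ge\sqrt{\lambda_{r+1}/\lambda_r}\,\rho_r$. Moreover $\rho_r\le1$ implies $\lambda_r/g\le\sqrt n$. So for every spectrum with $\lambda_{r+1}\ge\lambda_r/2$, the two bounds agree up to an absolute constant when $\rho_r\le1/\sqrt{\log n}$, and up to a factor of order $\log\log n$ otherwise. This holds jointly in the eigenvalues, the kurtosis, the confidence level and the number of outliers. We do not know whether the iterated logarithm is necessary. When $\lambda_{r+1}\ll\lambda_r$ the upper bound remains valid, but the two bounds may differ by a further factor $\sqrt{\lambda_r/\lambda_{r+1}}$.

To compare with (1.2), note that $\rho_r\le\sqrt{\lambda_r/\lambda_1}\,\delta_n/g$ always holds. The table gives orders of magnitude in units of $\sqrt{\kappa/n}$.

| Spectrum | $\delta_n/g$ | $\rho_r$ |
|---|---|---|
| $1,\ 1-g,\ \frac12,\dots,\frac12$, with $r=1$ | $\sqrt{d+t}/g$ | $\sqrt d+\sqrt t/g$ |
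| $\lambda_j=j^{-\alpha}$, with $\alpha>1$ fixed | $r^{\alpha+1}\sqrt t$ | $r\sqrt t$ |
| $\lambda_j=2^{-j}$ | $2^r\sqrt t$ | $\sqrt t$ |

In the first row take $d=n^{0.8}$ and $g=n^{-0.4}$, with $\kappa$ and $t$ fixed. Our error is of order $n^{-0.1}$, while $\delta_n/g$ diverges. The bound [10, (3.6)] for this model, which assumes independent sub-Gaussian coordinates, contains a term $d/(ng)$ and also diverges.

## 5. Robust PCA with a smooth cut-off

When there is no gap we follow [8] and estimate $f(G)$. A *window* is an interval $[\mu-h,\mu+h]$ with $0<h\le\mu$. A *cut-off* is a continuous function that is constant on each side of the window. Define
$$\mathcal N(\mu,h)=\sum_j\frac{\mu\lambda_j}{(\lambda_j-\mu)^2+h^2},\qquad\rho=\sqrt{\frac\kappa n\Bigl(\mathcal N(\mu,h)+\frac{\mu^2}{h^2}\,t\Bigr)},\qquad B=\psi(\rho,\mu/h).$$
Fix a smooth, odd, non-decreasing function $\tau$ with $\tau(x)=x$ on $[-1,1]$ and $\tau=3/2$ on $[2,\infty)$. Put $\tau_{\mu,h}(x)=\tau((x-\mu)/h)$.

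**Proposition 5.1.** *There is an estimator $\widehat G\succeq0$, built from $\mu,h,\kappa,\epsilon,n_0$, with the following property. If (1.1) holds and $n\ge C\kappa\,\#\{j:\lambda_j>\mu\}$, then with probability at least $1-\epsilon$,*
$$\|\tau_{\mu,h}(\widehat G)-\tau_{\mu,h}(G)\|_\infty\le CB.$$

The proof is in Section 6.2. Every cut-off satisfies $f(x)=f(\mu+h\tau_{\mu,h}(x))$, so parts (b) and (c) of Proposition 2.2 give the next result.

**Corollary 5.1.** *On the same event, simultaneously for all cut-offs $f$ with this window,*
$$\|f(\widehat G)-f(G)\|_\infty\le\begin{cases}Ch^2\sup|f''|\;B&\text{if }f\in C^2,\\[1mm] ChL^{-1}B\log(e+1/B)&\text{if }f\text{ is }1/L\text{-Lipschitz}.\end{cases}$$

For $\mu=h=\lambda_1$ the window covers the whole spectrum, and we recover the order (1.2). For a narrow window, $h\rho$ takes the place of $\delta_n$. The scale $\lambda_1$ becomes $\mu$, and each eigenvalue enters the trace with the weight $h^2/((\lambda_j-\mu)^2+h^2)$. Unlike the estimator of [8], ours depends on the window.

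## 6. Proofs

Two lemmas are needed. The first bounds products that contain the same Gaussian matrix many times. Since the matrix is complex, these products are centered, and no trace of $R$ appears.

**Lemma 6.1.** *Let $Z=\sum_a\gamma_aE_a$ satisfy $\|u^*Zv\|_{L_2}\le\sigma|Vu|\,|Vv|$ for all $u,v$ and some matrix $V$. Let $R$ be any matrix, $k\ge1$, $p\ge2$ and $\beta=\|VRV^*\|_F+\sqrt{kp}\,\|VRV^*\|_\infty$. Then*
$$\|u^*Z(RZ)^{k-1}v\|_{L_p}\le C\sigma\sqrt p\,(C\sigma\beta)^{k-1}|Vu|\,|Vv|.$$

*Proof.* For $1\le j\le k$ put $p_j=kp/j$. Let $b_j$ be the least constant such that, for all $v$, both $|V(RZ)^jv|$ and $|V(R^*Z^*)^jv|$ have $L_{p_j}$ norm at most $b_j|Vv|$. Put $b_0=1$ and $s_j=\sum_{i<j}b_ib_{j-1-i}$.

The variable $\varphi_j(u,v)=u^*Z(RZ)^{j-1}v$ is a holomorphic polynomial in $\gamma$ that vanishes at $0$. Differentiating each occurrence of $Z$ and using the assumption, we get
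$$|\nabla\varphi_j|\le\sigma\sum_{i<j}|V(R^*Z^*)^iu|\,|V(RZ)^{j-1-i}v|.$$
Proposition 2.1 and Hölder's inequality give
$$\|\varphi_j(u,v)\|_{L_{p_j}}\le C\sigma\sqrt{p_j}\,s_j\,|Vu|\,|Vv|.\tag{6.1}$$
Now $\xi^*V(RZ)^jv=\varphi_j(R^*V^*\xi,v)$. Apply (6.1) conditionally on $\xi$, and use the first two bounds of Proposition 2.1:
$$c\sqrt{p_j}\,\bigl\||V(RZ)^jv|\bigr\|_{L_{p_j}}\le C\sigma\sqrt{p_j}\,s_j\,\beta\,|Vv|.$$
The adjoint product is treated in the same way, using $\varphi_j(v,RV^*\xi)$. Hence $b_j\le C\sigma\beta s_j$. This is the recursion of the Catalan numbers, so $s_k\le4^k(C\sigma\beta)^{k-1}$. Take $j=k$ in (6.1). ∎

The second lemma turns high confidence into robustness. Subsampling is also used against adaptive adversaries in [4].

**Lemma 6.2.** *Let $n_0\le n/8$. Let $T$ be a randomized estimator based on $\lfloor n/2\rfloor$ uncontaminated points, with values in a space with a pseudo-metric $\mathrm{dist}$. There is an estimator $T'$, based on the contaminated sample, such that for every law, every point $\theta$ and every $\delta\ge1/n$,*
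$$\mathbb P\bigl(\mathrm{dist}(T',\theta)>3\delta\bigr)\le3\cdot16^{n_0}\,\mathbb P\bigl(\mathrm{dist}(T,\theta)>\delta\bigr).$$

*Proof.* Let $S$ be a uniform subset of $\{1,\dots,n\}$ of size $\lfloor n/2\rfloor$. Call a triple $(x,\theta,\delta)$, with $x\in(\mathbb R^d)^n$ and $\delta\ge1/n$, *stable* if $\mathrm{dist}(T(x_S),\theta)>\delta$ has probability at most $16^{-n_0}/3$ over $S$ and the randomization. Among the stable triples whose data differ from the observations in at most $n_0$ places, choose $(x',T',\delta')$ with $\delta'$ at most twice the infimum.

By Markov's inequality, the triple formed by the original sample $x$, $\theta$ and $\delta$ is stable outside an event of the stated probability. Then $\delta'\le2\delta$, and $x,x'$ differ in at most $2n_0$ places. The set $S$ avoids these places with probability at least $4^{-2n_0}$. So for some outcome, $T(x_S)=T(x'_S)$ is within $\delta$ of $\theta$ and within $\delta'$ of $T'$. ∎

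Propositions 4.1 and 5.1 are trivial if $n_0>n/8$. By Lemma 6.2, it therefore suffices to prove their *clean versions*: the sample is uncontaminated, $t\ge1$ is a free parameter, randomization is allowed, and the failure probability is $Ce^{-t}$. We then apply the clean version with $\lfloor n/2\rfloor$ points and a constant multiple of $t$.

### 6.1. Proof of Proposition 3.2

Put $z=1+iy$, $s=\sigma\sqrt q/c_0$ and $k_0=y^2/s^2\ge1$. We must obtain an error of order $k_0^{-1/2}$. The function $\phi(w)=(1-e^{-w^2/s^2})/w$ is entire. We apply Proposition 3.1 to
$$\Theta(M)=yWA^{-1}\bigl[\phi(\mathcal H(M))\bigr]_{21}A^{-1}W,\qquad\mathcal H(M)=\begin{pmatrix}0&A^{-1}(M-z)A^{-1}\\A^{-1}(M-\bar z)A^{-1}&0\end{pmatrix},$$
where $[\cdot]_{21}$ is the lower left block. Note that
$$A^{-1}[\mathcal H(M)^{-1}]_{21}A^{-1}=(M-z)^{-1}.\tag{6.2}$$

For $\lambda\ge0$ we have $y/6\le|\lambda-z|/(\lambda+1)\le5$. So the Hermitian matrix $\mathcal H=\mathcal H(G)$ has its spectrum in $\{y/12\le|x|\le10\}$, and (6.2) gives
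$$\|\Theta(G)-yWRW\|_\infty\le Ce^{-ck_0}.\tag{6.3}$$

Let $\mathcal Z=\mathcal H(G+Z)-\mathcal H$. By (3.1), it satisfies the assumption of Lemma 6.1 with $V=I_2\otimes G^{1/2}A^{-1}$. Moreover $\|V\|_\infty\le\sqrt2$ and $\sigma\|V\mathcal H^{-1}\|_F\le2c_0$.

Put $u=(0,A^{-1}W\xi)$, $v=(A^{-1}W\xi',0)$ and $\mathcal R_w=(w-\mathcal H)^{-1}$. The Taylor series at $G$ is
$$\xi^*\bigl(\Theta(G+Z)-\Theta(G)\bigr)\xi'=\frac y{2\pi i}\sum_{k\ge1}\int_{\Gamma_k}\phi(w)I_k(w)\,dw,\qquad I_k(w)=u^*\mathcal R_w(\mathcal Z\mathcal R_w)^kv,\tag{6.4}$$
where $\Gamma_k$ surrounds the spectrum of $\mathcal H$. We take for $\Gamma_k$ the boundary of
$$\begin{aligned}&\{y/24\le|\operatorname{Re}w|\le20,\ |\operatorname{Im}w|\le|\operatorname{Re}w|/2\}&&\text{if }k\le k_0,\\&\{|\operatorname{Im}w|\le(|\operatorname{Re}w|+s\sqrt k)/2\}&&\text{if }k>k_0.\end{aligned}$$
The unbounded region is allowed because the integrand is $O(|w|^{-3})$ there. We treat the two parts of $\phi(w)=1/w-e^{-w^2/s^2}/w$ separately.

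*The part $1/w$.* For $k>k_0$ it contributes nothing, as we see by closing each of the two curves away from the real axis. For $k\le k_0$, by (6.2), it contributes the term of degree $k$ of $y\xi^*W(G+Z-z)^{-1}W\xi'$, namely $(-1)^ky\,\xi^*WR(ZR)^kW\xi'$.

We apply Lemma 6.1 conditionally on $\xi,\xi'$, with the weight $G^{1/2}$ and $p=4q$. Since $\sigma\|GR\|_F\le c_0$, $\|GR\|_\infty\le6/y$ and $k\le k_0$, we have $\sigma\beta\le13c_0$. Also
$$y^2\|G^{1/2}R\|_\infty^2\le1+y/2\le3.\tag{6.5}$$
Hence $|G^{1/2}RW\xi'|$ and $|G^{1/2}R^*W\xi|$, which have the same law, have $L_{4q}$ norm at most $C\sqrt q/y$. For $c_0$ small enough the series in $k$ is geometric, and this part of (6.4) has $L_{4q}$ norm at most $Cq\,\sigma\sqrt q/y$.

*The exponential part.* On every $\Gamma_k$ we have $|w|\ge cs\sqrt k$, and $w$ is at distance at least $c|w|$ from the spectrum of $\mathcal H$. So $\|\mathcal R_w\|_\infty\le C/|w|$ and $\|\mathcal H\mathcal R_w\|_\infty\le C$. It follows that
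$$\sigma\bigl(\|V\mathcal R_w\|_F+\sqrt{kq}\,\|V\mathcal R_w\|_\infty\bigr)\le Cc_0,$$
and likewise for $\mathcal R_w^*$, with $C$ independent of $c_0$. Lemma 6.1 and Proposition 2.1 give
$$\|I_k(w)\|_{L_{4q}}\le\sigma^{-1}\sqrt q\,(Cc_0)^{k+1}\le\sigma^{-1}\sqrt q\,e^{-2k}$$
for $c_0$ small enough. We now fix $c_0$.

For $k\le k_0$ we have $\operatorname{Re}(w^2)\ge3|w|^2/5$ and $|w|\ge y/24$ on $\Gamma_k$. For $k>k_0$ we have $\operatorname{Re}(w^2)\ge((\operatorname{Re}w)^2-s^2k)/2$. Therefore
$$\int_{\Gamma_k}\frac{|e^{-w^2/s^2}|}{|w|}\,|dw|\le\begin{cases}Ce^{-ck_0},&k\le k_0,\\Ce^{k/2},&k>k_0.\end{cases}$$
Summing over $k$, this part of (6.4) has $L_{4q}$ norm at most $Cy\sigma^{-1}\sqrt q\,e^{-ck_0}\le Cq\sqrt{k_0}\,e^{-ck_0}$.

Both parts are at most $Cqk_0^{-1/2}$. Proposition 3.1 and (6.3) finish the proof. ∎

### 6.2. Proof of Proposition 5.1

We prove the clean version. By scaling, $\mu=1$. Write $\mathcal N=\mathcal N(1,h)$ and $r_1=\#\{j:\lambda_j>1\}$. Let $y_l=2^{l+2}h$ for $0\le l\le J$, where $J$ is the first index with $y_J\ge1$. Then $y_J\le4$ and $J\le\log_2(1/h)$. Put
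$$S_l(M)=y_l(M-1-iy_l)^{-1}.$$

Suppose first that we know a number $\varrho$, smaller than a small absolute constant $c_1$, such that
$$\varrho^2\ge\kappa\mathcal N/n,\qquad t_\varrho:=n\varrho^2h^2/\kappa\ge1.$$
Split the sample into three parts of size $\lfloor n/3\rfloor$. Outside an event of probability $2e^{-cn}$, the last two parts contain independent Poisson samples of mean $m=n/6$.

*First part.* We have
$$d_1\le r_1+2\mathcal N,\qquad\sum_j\frac{\lambda_j(\lambda_j+1)}{(\lambda_j-1)^2+h^2}\le6r_1+3\mathcal N.$$
So Lemma 2.1(a) provides $A$, and the first condition of Proposition 3.2 holds at every $y_l$.

*Second part.* Apply Proposition 3.2 with $W=I$ and $q_l=\lceil n\varrho^2y_l^2/\kappa\rceil$. This is allowed because $q_l\ge y_l^2\mathcal N$ and $\sigma\sqrt{q_l}/y_l\le C\varrho$. We obtain matrices $\widehat S_l$ with
$$\|\widehat S_l-S_l(G)\|_\infty\le C\varrho,\qquad0\le l\le J.\tag{6.6}$$
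For $y_l\le1/4$, let $W_l$ be the spectral projector of $(\widehat S_l-\widehat S_l^*)/(2i)$ for $[1/4,\infty)$. This Hermitian matrix is within $C\varrho\le1/20$ of $y_l^2((G-1)^2+y_l^2)^{-1}$. By Weyl's inequality, $\operatorname{rank}W_l\le\#\{j:|\lambda_j-1|\le2y_l\}$. The eigenvalues counted here are at least $1/2$, so summing a geometric series gives
$$\sum_ly_l^{-2}\operatorname{rank}W_l\le C\mathcal N.$$

*Third part.* For $y_l\le1/4$, put $q'_l=3\operatorname{rank}W_l+\lceil t_\varrho\rceil+l$ and $\varepsilon_l=\sigma\sqrt{q'_l}/y_l$. For the remaining indices, of which there are at most three, put $\varepsilon_l=\varrho$. Then $\sum_l\varepsilon_l^2\le C\varrho^2$. By (6.5), Proposition 3.2 applies with $W_l$ and $q'_l$, conditionally on the first two parts. It gives matrices $\widehat T_l$ with
$$\|\widehat T_l-W_lS_l(G)W_l\|_\infty\le C\varepsilon_l,\qquad y_l\le1/4.\tag{6.7}$$
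Since $q_l,q'_l\ge t_\varrho+l$ and $t_\varrho\le c_1^2n/\kappa$, the total failure probability is at most $Ce^{-t_\varrho}$.

*The estimator.* Let $\widehat G_\varrho\succeq0$ be any matrix that satisfies (6.6) and (6.7) in place of $G$. Put $\Delta_l=S_l(\widehat G_\varrho)-S_l(G)$, so that $\|\Delta_l\|_\infty\le C\varrho$. Let $P_l$ and $P'_l$ be the spectral projectors of $G$ and $\widehat G_\varrho$ for $[1-y_l,1+y_l]$.

On this interval $y_l^2/((x-1)^2+y_l^2)\ge1/2$. For $y_l\le1/4$, Proposition 2.2(a) therefore bounds $(I-W_l)P_l$ and $(I-W_l)P'_l$ in norm by $C\varrho$. Hence
$$\|P'_l\Delta_lP_l\|_\infty\le\|W_l\Delta_lW_l\|_\infty+C\varrho\|\Delta_l\|_\infty\le C(\varepsilon_l+\varrho^2).$$
The final bound also holds for $y_l>1/4$. Lemma A.1 now gives
$$\|\tau_{1,h}(\widehat G_\varrho)-\tau_{1,h}(G)\|_\infty\le C\psi(\varrho,1/h).\tag{6.8}$$
After enlarging $C$, (6.8) also holds for $\varrho\ge c_1$, with $\widehat G_\varrho=0$.

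*Choice of $\varrho$.* We use Lepski's method. Let $\varrho_j=2^jh^{-1}\sqrt{\kappa t/n}$ for $j\ge0$, so that $t_{\varrho_j}=4^jt$. Let $\mathcal B_j$ be the set of positive semi-definite matrices that satisfy (6.8) in place of $G$, with $\varrho=\varrho_j$. Choose $\widehat G\in\bigcap_{j\ge j_0}\mathcal B_j$, where $j_0$ is the least index for which this intersection is not empty.

Let $j_*$ be the first index with $\varrho_{j_*}\ge\rho$; then $\varrho_{j_*}\le2\rho$. With probability at least $1-Ce^{-t}$, $G\in\mathcal B_j$ for all $j\ge j_*$. On this event $G$ and $\widehat G$ both lie in $\mathcal B_{j_*}$, which proves the bound. ∎

### 6.3. Proof of Proposition 4.1

We prove the clean version. We may assume that $\psi(\rho_r,\lambda_r/g)\le c_2$ for a small absolute constant $c_2$. The task is to find a window inside the gap.

Call a window *regular* if $\lambda_r/4\le\mu\le6\lambda_r$, $g\le200h$ and $|\mu-\lambda_r|\le200h$. For such a window, the difference in the $j$-th denominator of (1.3) is at most $|\lambda_j-\mu|+400h$. Also, each $j>r$ with $\lambda_j>\mu$ contributes at least $1/4$ to $\mathcal N_r$. Hence
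$$\mathcal N(\mu,h)\le C\mathcal N_r,\qquad\#\{j:\lambda_j>\mu\}\le r+4\mathcal N_r,\qquad\mu/h\le C\lambda_r/g.\tag{6.9}$$

Split the sample into three parts. Since $d_{\lambda_r/4}\le r+4\mathcal N_r$, Lemma 2.1(b) applied to the first part gives $\widehat\lambda\in[\lambda_r,5\lambda_r]$.

*Candidate windows.* The windows of level $j\ge0$ are those with $h=2^{-j}\widehat\lambda$ and $\mu\in\{h,\frac32h,2h,\dots\}$. Call one *valid* if it contains $\lambda_r$ and $\lambda_{r+1}$. Valid windows are regular, and there are at most five at each level. The last level $j_1$ that has one satisfies $2^{j_1}\le10\lambda_r/g$.

Define $\varrho_j$ by $\psi(\varrho_j,2^j)=c_3$, and put $t_j=4^{-j}n\varrho_j^2/\kappa$. If $c_2$ is small compared with $c_3$, then $\varrho_j\ge10\rho_r$ for $j\le j_1$, and so $t_j\ge4^{j_1-j}t$.

For each window of a level $j$ with $t_j\ge1$, apply the clean version of Proposition 5.1 to the second part, with parameter $t_j$. By (6.9), the error bound for a valid window is at most $C\psi(\varrho_j,2^j)=Cc_3$. We choose $c_3$ so that this is at most $1/100$. The bound holds for all valid windows together with probability at least $1-Ce^{-t}$.

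For $i=r,r+1$, let $a_i$ be the $i$-th largest eigenvalue of $\mu+h\tau_{\mu,h}(\widehat G)$. In a valid window, Weyl's inequality gives $|a_i-\lambda_i|\le h/100$.

*Bisection.* Start from the valid window $\mu=h=\widehat\lambda$. If $a_r-a_{r+1}<h/10$, move to the window of the next level whose center is closest to $a_r$. Both eigenvalues are non-negative and within $0.11h$ of $a_r$, so the new window is valid.

By level $j_1$ we therefore reach a valid window with $a_r-a_{r+1}\ge h/10$. Put $\mu_*=(a_r+a_{r+1})/2$ and $h_*=h/100$. Then
$$\lambda_{r+1}\le\mu_*-4h_*,\qquad\lambda_r\ge\mu_*+4h_*,\qquad g\le200h_*,\qquad\mu_*\ge\lambda_r/2-h_*\ge\lambda_r/4.$$
So $(\mu_*,h_*)$ is regular, and $\tau_{\mu_*,h_*}(G)=3\Pi_r-\frac32$.

*Conclusion.* Apply the clean version of Proposition 5.1 to the third part, with this window and parameter $t$. By (6.9), $\tau_{\mu_*,h_*}(\widehat G)$ is within $\delta=C\psi(\rho_r,\lambda_r/g)$ of $3\Pi_r-\frac32$. Let $\widehat\Pi_r$ be the projector on its $r$ leading eigenvectors. By Weyl's inequality, the same matrix is within $\delta$ of $3\widehat\Pi_r-\frac32$. Hence $\|\widehat\Pi_r-\Pi_r\|_\infty\le\delta$. ∎

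### 6.4. Proof of Proposition 4.2

We use standard testing bounds [17]. For Gaussian data and $r=1$, the bound given by the sum over $j>r$ appears, in expectation, in [18].

Put $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$ and $D_{kl}=(\lambda_k-\lambda_l)^2/(\lambda_k\lambda_l)$. Let $\mathrm P_G$ be the law that is $N(0,\kappa G/3)$ with probability $3/\kappa$ and the point mass at $0$ otherwise. It has Gram matrix $G$ and satisfies (1.1).

Take angles $\alpha_j\ge0$, $j>r$, with $\sum_j\alpha_j^2\le1/4$, and signs $\omega_j$. Let $U_j$ be the rotation by $\omega_j\alpha_j$ in the plane $(e_r,e_j)$. Put $U=U_d\cdots U_{r+1}$ and $G_\omega=U\Lambda U^\top$. The corresponding projector $\Pi_\omega$ depends on $\omega$ only through $Ue_r$. The $r$-th coordinate of this vector is at least $7/8$, and its $j$-th coordinate is $\omega_j\sin\alpha_j\prod_{l<j}\cos\alpha_l$. Thus
$$\|\Pi_\omega-\Pi_{\omega'}\|_\infty^2\ge\sum_{j:\,\omega_j\ne\omega'_j}\alpha_j^2.\tag{6.10}$$

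Suppose that $\omega$ and $\omega'$ differ only at $j$. After removing the common rotation $U_d\cdots U_{j+1}$, the two Gram matrices are conjugate by the reflection $I-2e_je_j^\top$. Let $x=(U_j\cdots U_{r+1})^\top e_j$. This unit vector is supported on $\{r,\dots,j\}$, where $D_{kl}\le D_{rj}$, and $x_j=\cos\alpha_j$. Hence
$$\mathbf{Tr}(G_{\omega'}^{-1}G_\omega)-d=4\bigl[(x^\top\Lambda x)(x^\top\Lambda^{-1}x)-1\bigr]=2\sum_{k,l}x_k^2x_l^2D_{kl}\le4\alpha_j^2D_{rj}.$$
The Kullback divergence between the two samples is therefore at most $6n\alpha_j^2D_{rj}/\kappa$.

*The two sums.* Take $\alpha_j^2=b/D_{rj}$, with $b\le\kappa/(48n)$ as large as the constraint on the angles allows. Neighboring sample laws are within $1/4$ in total variation. Let $\omega$ be uniform, and let $\widehat\omega$ minimize $\|\widehat\Pi-\Pi_{\widehat\omega}\|_\infty$. Each coordinate of $\widehat\omega$ is wrong with probability at least $3/8$. So, with probability at least $1/4$, the wrong coordinates carry at least one eighth of $\sum_j\alpha_j^2$. By (6.10), on this event,
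$$\|\widehat\Pi-\Pi_\omega\|_\infty^2\ge c\min\Bigl\{1,\frac\kappa n\sum_{j>r}D_{rj}^{-1}\Bigr\}.$$
Rotating $e_{r+1}$ towards $e_r,e_{r-1},\dots,e_1$, in this order, gives the sum over $i\le r$ in the same way.

*The confidence level.* Keep only the angle $\alpha=\alpha_{r+1}$. Write $G_\pm$ for the two matrices and $D=D_{r,r+1}$. With $\alpha^2=\min\{1/4,\kappa\log(1/\epsilon)/(18nD)\}$, the divergence is at most $\frac13\log(1/\epsilon)$. By the Bretagnolle–Huber inequality, under one of the two laws the error is at least $\alpha/2$ with probability at least $\epsilon^{1/3}/4>\epsilon$.

*The outliers.* Suppose $n_0\ge1$. Put $\eta=n_0/(4n)$ and $\alpha^2=\min\{1/4,\kappa\eta/(20D)\}$. With $G_0$ the common diagonal of $G_\pm$, we can write
$$G_\pm=G_0^{1/2}\bigl(I\pm\beta(e_re_{r+1}^\top+e_{r+1}e_r^\top)\bigr)G_0^{1/2},\qquad0\le\beta<1,\quad\beta^2\le\alpha^2D.$$
With probability $\eta$, let $G_0^{-1/2}X=\sqrt{\beta/\eta}\,(e_r\pm e_{r+1})$. Otherwise let $G_0^{-1/2}X$ be centered Gaussian with covariance $(I-\beta e_re_r^\top-\beta e_{r+1}e_{r+1}^\top)/(1-\eta)$. These two laws have Gram matrices $G_\pm$.

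In any direction, the atom carries at most a fraction $2\beta$ of the second moment. So the kurtosis is at most $4\beta^2/\eta+3/(1-\eta)\le\kappa/5+4\le\kappa$.

With probability at least $3/4$ the sample contains at most $n_0$ atoms, and the adversary can then turn one sample into the other. Under one of the two laws, the error is thus at least $\alpha/2$ with probability at least $3/8$.

The largest of the four lower bounds is at least $c\min\{1,\underline\rho_r\}$. ∎

## Appendix A. From resolvents to cut-offs

Let $G,G'\succeq0$ and $0<h\le1$. Define $y_l$, $J$ and $S_l$ as in Section 6.2. Put $H=G-1$, $H'=G'-1$, $\Delta_l=S_l(G')-S_l(G)$, $P_l=\mathbf 1(|H|\le y_l)$ and $P'_l=\mathbf 1(|H'|\le y_l)$.

**Lemma A.1.** *Let $0<\varrho\le1$ and $\sum_l\varepsilon_l^2\le\varrho^2$. Suppose that for $0\le l\le J$,*
$$\|\Delta_l\|_\infty\le\varrho,\qquad\|P'_l\Delta_lP_l\|_\infty\le\varepsilon_l+\varrho^2.$$
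*Then $F=\tau(H'/h)-\tau(H/h)$ satisfies $\|F\|_\infty\le C\varrho\log(e+\varrho^2J)$.*

*Proof.* Fix $l$, and put $Q'_\pm=\mathbf 1(\pm H'>y_l)$ and $Q_\pm=\mathbf 1(\pm H<y_l/2)$. Since $y_l/2\ge2h$,
$$Q'_\pm F=Q'_\pm Q_\pm\bigl(\pm\tfrac32-\tau(H/h)\bigr).$$
The last factor commutes with $H$ and has norm at most $3$. We shall use the identity
$$\Bigl|\frac y{x'-iy}-\frac y{x-iy}\Bigr|=\frac{y\,|x'-x|}{|x'-iy|\,|x-iy|}.$$
Suppose that $\pm x'>y_l$ and $\pm x<y_l/2$. The right-hand side is at least $1/4$ if $y=y_l$ and $|x|\le y_l$. It is at least $1/8$ if $y=y_{l+1}$ and $|x|,|x'|\le y_{l+1}$. Proposition 2.2(a), applied to the resolvents at these two scales, gives
$$\|(I-P'_l)FP_l\|_\infty\le C\varrho,\tag{A.1}$$
$$\|(P'_{l+1}-P'_l)FP_{l+1}\|_\infty\le C(\varepsilon_{l+1}+\varrho^2),\qquad l<J.\tag{A.2}$$

For the central block, take $Q=P'_0P_0$ in Proposition 2.2(b). The resolvent identity gives $\|H'Q-QH\|_\infty\le2y_0\|P'_0\Delta_0P_0\|_\infty$, and so
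$$\|P'_0FP_0\|_\infty\le C(\varepsilon_0+\varrho^2).\tag{A.3}$$
The assumptions are symmetric in $G$ and $G'$, because $\Delta_l^\top=\Delta_l$. So (A.1) and (A.2) also hold with rows and columns exchanged.

Since $H,H'\succeq-y_J$, for $l=J$ we have $Q'_-=0$ and $Q_+\preceq P_J$. Thus $(I-P'_J)F=(I-P'_J)FP_J$. By (A.1) and symmetry, $\|F-P'_JFP_J\|_\infty\le C\varrho$.

View $P'_JFP_J$ as a block matrix indexed by $\{0,\dots,J\}^2$, using the increments of $(P'_l)$ for the rows and of $(P_l)$ for the columns. Group consecutive indices into intervals of length $\lceil\varrho^{-2}\rceil$, the last one possibly shorter. There are at most $2+\varrho^2J$ groups.

Consider the diagonal block of one group. Bound its lower triangle row by row and its upper triangle column by column, using (A.2) and (A.3). Its squared norm is at most $C\sum_l(\varepsilon_l+\varrho^2)^2\le C\varrho^2$, where the sum runs over the group. The direct sum of these blocks obeys the same bound.

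For the remaining blocks we use the dyadic decomposition of a triangle [12]. Bisect the list of groups repeatedly. Each round produces rectangles on pairwise disjoint rows and pairwise disjoint columns. Each rectangle is a submatrix of a corner bounded in (A.1) or in its symmetric version, so one round contributes at most $C\varrho$. There are at most $\lceil\log_2(2+\varrho^2J)\rceil$ rounds. ∎

## References

1. P. Abdalla and N. Zhivotovskiy. Covariance estimation: optimal dimension-free guarantees for adversarial corruption and heavy tails. arXiv:2205.08494.
2. A. B. Aleksandrov and V. V. Peller. Estimates of operator moduli of continuity. arXiv:1104.3553.
3. R. Bhatia, C. Davis and A. McIntosh. Perturbation of spectral subspaces and solution of linear operator equations. *Linear Algebra Appl.* 52/53, 1983.
4. G. Blanc and G. Valiant. Adaptive and oblivious statistical adversaries are equivalent. arXiv:2410.13548.
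5. S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
6. O. Catoni and I. Giulini. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747.
7. W. Chang and A. K. Kuchibhotla. Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.
8. I. Giulini. PAC-Bayesian bounds for Principal Component Analysis in Hilbert spaces. arXiv preprint, 2015.
9. M. Jirak, S. Minsker, Y. Shen and M. Wahl. Concentration and moment inequalities for sums of independent heavy-tailed random matrices. arXiv:2407.12948.
10. M. Jirak and M. Wahl. Perturbation bounds for eigenspaces under a relative gap condition. arXiv:1803.03868.
11. V. Koltchinskii and M. Li. Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.
12. S. Kwapień and A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Math.* 34, 1970.
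13. G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.
14. R. I. Oliveira and Z. F. Rico. Improved covariance estimation: optimal robustness and sub-Gaussian guarantees under heavy tails. arXiv:2209.13485.
15. D. Ostrovskii and A. Rudi. Affine invariant covariance estimation for heavy-tailed distributions. *COLT*, 2019.
16. G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Math. 1206, Springer, 1986.
17. A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
18. M. Wahl. Van Trees inequality, group equivariance, and estimation of principal subspaces. arXiv:2107.08723.
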